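\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\K{\mathbf{K}}
\def\D{\mathcal{D}}
\def\Q{\mathcal{Q}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sums of squares of many rational functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Hilbert's 17th problem when the squared fractions need not share a denominator. We prove that every positive definite form, of any degree and in any number of variables, is a finite sum of squares of rational functions with denominators of degree eight. For a common denominator no such bound exists, even for quartics. Our denominators are explicit products of two quartics, and we show that neither ``two'' nor ``quartics'' can be improved. The construction also gives Putinar-type certificates whose degree does not depend on the positivity margin, and a hierarchy of semidefinite relaxations of fixed order for minimizing a sum of rational functions. This hierarchy converges to the global minimum, in finitely many steps if the minimizer is unique and satisfies standard second-order conditions.
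\end{abstract}

\section{Introduction}

Let $f$ be a positive definite form in $n$ real variables. By Artin's solution \cite{artin} of Hilbert's 17th problem, it can be written as
\begin{equation}\label{h17}
f=\sum_{i=1}^N\left(\frac{p_i}{q_i}\right)^2
\end{equation}
for some forms $p_i,q_i$. We ask how small the degrees of the $q_i$ can be made when the number $N$ of terms is allowed to be large.

The question is suggested by the work of Bugarin, Henrion and Lasserre \cite{bhl} on minimizing a sum of many rational functions. They observed that the high degree of such a sum comes from its common denominator, and they designed semidefinite programming (SDP) relaxations that keep the fractions apart. The certificates dual to these relaxations are still polynomial \cite{gwz}, and convergence is obtained by letting their degree tend to infinity. Here we keep the fractions apart in the certificate as well.

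The usual way to obtain (\ref{h17}) is to take all the $q_i$ equal. For a nonnegative polynomial, Lombardi, Perrucci and Roy \cite{lpr} bound the degree of this denominator by a tower of five exponentials. For a positive definite form, Reznick \cite{rez95} shows that $\|x\|^{2r}f$ is a sum of squares for some $r=O(n(\deg f)^2/\varepsilon)$, where $\varepsilon$ is the ratio of the minimum to the maximum of $f$ on the sphere. The dependence on $\varepsilon$ was lowered to $\varepsilon^{-1/2}$ in \cite{ff}, and $\varepsilon^{-1/4}$ is announced in \cite{opt}. Some growth is unavoidable: Blekherman, Gouveia and Pfeiffer \cite{bgp} give positive quartics whose common denominators have degree at least linear in $n$. Likewise, the degree of Putinar's certificates \cite{putinar} on a compact set can blow up as the positivity margin $\varepsilon$ tends to zero \cite{stengle}. The exact worst case, $\varepsilon^{-1/2}\log^2(1/\varepsilon)$, is announced in \cite{opt}.

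Two other approaches keep the sums of squares of low degree by changing the kind of certificate. Lasserre, Toh and Yang \cite{bsos} add products of the constraints, whose degree grows. Ahmadi, Dash, Hua and Stellato \cite{adhs}, in the work closest to ours, divide the space into regions and give a low-degree certificate on each of them. This yields one identity per region rather than a representation (\ref{h17}).

Our main result, Theorem \ref{main}, is that
\begin{center}
{\it every positive definite form has a representation (\ref{h17}) with $\deg q_i=8$ for all $i$.}
\end{center}
The dimension, the degree of $f$ and its positivity margin have no effect on the degree of the denominators. Each $q_i$ is a product of two positive definite quartics taken from an explicit list.

The idea is to glue local certificates with a partition of unity made of low-degree fractions. It is easy to find many narrow bumps whose sum is almost constant. The difficulty is to {\it certify} that the sum is almost constant, since this statement involves all the denominators at once. We do so with a discrete divergence theorem. It expresses the deviation from a constant as a sum of very small fractions, each of which involves only two neighbouring denominators.

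The paper is organized as follows. Section \ref{forms} constructs the partition of unity and proves the main result. Section \ref{sdp} returns to the problem of \cite{bhl} and gives a convergent hierarchy of SDP relaxations whose order is fixed in advance. Section \ref{examples} contains examples. They show that definiteness cannot simply be dropped, that many terms are needed, and that simpler denominators do not suffice.

\section{Positive definite forms}\label{forms}

In this section $x\in\R^n$ with $n\geq2$. SOS means a sum of squares of real polynomials, and $\|P\|_1$ is the sum of the moduli of the coefficients of $P$. We write
\[
\omega:=\|x\|^2,\qquad \theta_a:=\omega-(a\cdot x)^2 .
\]
If $a$ is a unit vector, $\theta_a$ is SOS and vanishes exactly on the line $\R a$.

\subsection{A rational partition of unity}

For $a\in\R^n$ and $z\in\C$ with $\im z>0$, let $B_{a,z}:=(a\cdot x)^2-z\omega$ and
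\begin{equation}\label{quartic}
Q_{a,z}:=B_{a,z}\overline{B_{a,z}}
=\big((a\cdot x)^2-(\re z)\,\omega\big)^2+(\im z)^2\omega^2 .
\end{equation}
This quartic form is positive definite and SOS.

\begin{definition}
For a finite nonempty set $\D$ of quartics (\ref{quartic}), let $\Sigma_k(\D)$ be the convex cone of all sums
\[
\sum_{Q,Q'\in\D}\frac{\sigma_{Q,Q'}}{(QQ')^2},
\]
where the $\sigma_{Q,Q'}$ are SOS forms of degree $2k+16$.
\end{definition}

Elements of $\Sigma_k(\D)$ are sums of squares of rational functions with denominators of degree eight. Multiplication by an SOS form of degree $2j$ maps $\Sigma_k(\D)$ into $\Sigma_{k+j}(\D)$. The cone $\Sigma_0(\D)$ contains the nonnegative constants, and also $\sigma/Q=\sigma Q^3/Q^4$ for every SOS quartic $\sigma$ and every $Q\in\D$.

For a rational function $u$ with complex coefficients, write
\[
u\lhd\varepsilon\quad\mbox{if}\quad \varepsilon+\re(\lambda u)\in\Sigma_0(\D)\ \mbox{ for all }\lambda\in\C\mbox{ with }|\lambda|\leq1 .
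\]
This is a certified version of the inequality $|u|\leq\varepsilon$, which it implies on $\R^n\setminus\{0\}$. If $u\lhd\varepsilon$, $u'\lhd\varepsilon'$ and $c\in\C$, then $cu+u'\lhd|c|\varepsilon+\varepsilon'$.

\begin{lemma}\label{small}
Let $Q=Q_{a,z}$ and $Q'=Q_{a',z'}$ belong to $\D$, with $\im z,\im z'\geq\eta>0$. Then:
\begin{enumerate}
\item[(a)] $P/(QQ')^2\lhd\eta^{-8}\|P\|_1$ for every complex form $P$ of degree $16$;
\item[(b)] $\omega/B_{a,z}\lhd1/\im z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write a monomial of degree $16$ as $m_1m_2$, with $m_1,m_2$ of degree $8$. Then
\[
\omega^8\pm m_1m_2=\Big(\omega^8-\tfrac12m_1^2-\tfrac12m_2^2\Big)+\tfrac12(m_1\pm m_2)^2
\]
is SOS, because the first bracket is a nonnegative combination of squared monomials. Hence $\|P\|_1\omega^8+\re(\lambda P)$ is SOS. As $Q-\eta^2\omega^2$ and $Q'-\eta^2\omega^2$ are SOS, so is $(QQ')^2-\eta^8\omega^8$. Therefore $\eta^{-8}\|P\|_1(QQ')^2+\re(\lambda P)$ is SOS.

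(b) Let $y=\im z$ and $b=\re(\lambda\overline{B_{a,z}})$. Then $Q-b^2$ is SOS, and
\[
\frac1y+\re\frac{\lambda\omega}{B_{a,z}}=\frac{(Q-b^2)+(Q-y^2\omega^2)+(b+y\omega)^2}{2yQ}\in\Sigma_0(\D).
\]
\end{proof}

\begin{theorem}\label{partition}
Let $0<\delta\leq1/2$. There are a set $\D=\D(n,\delta)$ of at most $(n/\delta)^{O(n^2)}$ quartics (\ref{quartic}), and finitely many unit vectors $a_l$ and functions $\varphi_l\in\Sigma_0(\D)$, such that
\begin{equation}\label{pou}
\sum_l\varphi_l=1,\qquad 6\delta\,\omega-\sum_l\varphi_l\,\theta_{a_l}\in\Sigma_1(\D).
\end{equation}
\end{theorem}

\begin{proof}
Call a quantity {\it moderate} if it is at most $(n/\delta)^{Cn}$ for an absolute constant $C$. Set
\[
\alpha_0:=\Big(\frac{\delta}{2n}\Big)^{n+2},\qquad \eta:=5^{-n}\delta^3\alpha_0,\qquad
Y:=\eta+\Big\lceil\frac{8\cdot5^n}{\delta\alpha_0}\Big\rceil .
\]
Thus $1/\alpha_0$, $1/\eta$ and $Y$ are moderate. Let $\tau\leq\eta/2$ be the inverse of an integer, to be chosen in Step 2. Put $z(y):=1-\delta+\mathrm{i}y$ and
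\[
\D:=\big\{Q_{a,z(y)}\::\:a\in\tau\Z^n\cap[-2,2]^n,\ \ y\in\{\eta,\eta+\tau,\ldots,Y\}\big\}.
\]
At most $(5/\tau)^n$ vectors $a$ occur. Let
\[
\rho(a):=\max(0,1-\|a\|^2)^3,\qquad s:=\frac{a\cdot x}{\|x\|},\qquad
R_{a,z}:=\frac{1}{s^2-z}=\frac{\omega}{B_{a,z}} .
\]
The function $\rho$ is of class $C^2$. We study the Riemann sum
\[
U_y:=\tau^n\sum_{a\in\tau\Z^n}\rho(a)\,R_{a,z(y)} .
\]

{\it Step 1: a divergence identity.} Fix $x\neq0$, write $R=R_{a,z}$ and $g(s)=s/(s^2-z)$, and consider the following vector field in the variable $a$:
\[
V:=\Big(\frac{x}{\|x\|}-sa\Big)g(s)=\frac{(a\cdot x)\,x-(a\cdot x)^2a}{B_{a,z}} .
\]
Differentiation gives $\mathrm{div}_aV=(1-s^2)g'-(n+1)sg$ and $V\cdot\nabla\rho=-6\rho sg$. Moreover,
\[
sg=1+zR,\qquad g'=-R-2zR^2,\qquad (1-s^2)R=(1-z)R-1 .
\]
Substituting, we obtain
\begin{equation}\label{div}
\mathrm{div}_a(\rho V)=-\rho\,\big[\,2z(1-z)R^2+(1+(n+4)z)R+n+6\,\big].
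\end{equation}
(Integrated over $a$, this is the classical differential equation for the Stieltjes transform of a beta distribution.) On the upper half-plane define, with principal branches,
\[
J(z):=z^{1/2}(1-z)^{-(n+5)/2},\qquad H(z):=\frac{J(z)}{2z(1-z)} .
\]
Then $J'=(1+(n+4)z)H$. Since $\partial_zR=R^2$, multiplying (\ref{div}) by $H$ gives
\[
\partial_z(\rho JR)+\mathrm{div}_a(\rho HV)=-(n+6)\rho H .
\]
Now take $z=z(y)$, and write $t=(t_0,t_1,\ldots,t_n)=(y,a)$. With $F_0:=\rho JR$ and $F_j:=\mathrm{i}\rho HV_j$ for $j=1,\ldots,n$, we have
\begin{equation}\label{conservation}
\sum_{j=0}^n\frac{\partial F_j}{\partial t_j}=-\mathrm{i}(n+6)\rho H .
\end{equation}
The right-hand side does not depend on $x$.

{\it Step 2: discretization.} Each $F_j$ is a quotient $A/B$ of complex quadratic forms in $x$, with $B=B_{a,z(y)}$. On $[\eta,Y]\times[-2,2]^n$ we have $1/2\leq|z|\leq2Y$ and $|1-z|\geq\delta$. So on this box the forms $A$ and $B$, and their first and second derivatives in $t$, have moderate norm $\|\cdot\|_1$.

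Let a dot denote $\partial/\partial t_j$ at $t$, and let $A_+,B_+$ be the values at $t+\tau e_j$. Then
\begin{equation}\label{remainder}
F_j(t+\tau e_j)-F_j(t)-\tau\dot F_j(t)=\frac{E}{B^2B_+}
=\frac{E\,\overline{B}^2B_+\overline{B_+}^2}{(B\overline B\,B_+\overline{B_+})^2},
\end{equation}
where
\[
E=A_+B^2-ABB_+-\tau(\dot AB-A\dot B)B_+ .
\]
As a function of $\tau$, the sextic form $E$ vanishes at $0$ together with its first derivative. By Taylor's formula $\|E\|_1/\tau^2$ is moderate. The last numerator in (\ref{remainder}) has degree $16$. So for neighbouring grid points in the box, Lemma \ref{small}(a) shows that the remainder (\ref{remainder}) is $\lhd\,\Lambda\tau^2$, with $\Lambda$ moderate and independent of $\tau$.

Multiply (\ref{remainder}) by $\tau^n$, and sum over $j=0,\ldots,n$, over $a\in\tau\Z^n$ and over $y\in\{\eta,\ldots,Y-\tau\}$. Only vectors with $\|a\|<1+\tau$ contribute, and for these both grid points lie in the box. The differences with $j\geq1$ cancel, because $\rho$ has compact support. Those with $j=0$ telescope. By (\ref{conservation}), the derivatives add up to a number $c\in\C$ independent of $x$. There are at most $(n+1)(5/\tau)^nY/\tau$ remainders, so
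\[
J(z(Y))\,U_Y-J(z(\eta))\,U_\eta-c\ \lhd\ (n+1)5^nY\Lambda\tau .
\]
Choose $\tau$, with $1/\tau$ moderate, so that the right-hand side is at most $\delta\alpha_0/8$. This gives the stated bound on the size of $\D$.

We have $|J(z(Y))|\leq1$, so Lemma \ref{small}(b) gives $J(z(Y))U_Y\lhd5^n/Y\leq\delta\alpha_0/8$. We also have $|1-z(\eta)|\leq1$, so $|J(z(\eta))|\geq1/2$. Hence $U_\eta-c'\lhd\delta\alpha_0/2$ for some constant $c'$. Evaluating at $x=e_1$ gives $|U_\eta(e_1)-c'|\leq\delta\alpha_0/2$, and therefore
\begin{equation}\label{constant}
U_\eta-U_\eta(e_1)\ \lhd\ \delta\alpha_0 .
\end{equation}

{\it Step 3: concentration.} For $a\in\tau\Z^n$ with $\|a\|<1$, write $s_a^2=(a\cdot x)^2/\omega$ and define
\[
\psi_a:=\tau^n\rho(a)\im R_{a,z(\eta)}=\tau^n\rho(a)\,\frac{\eta\,\omega^2}{Q_{a,z(\eta)}}\in\Sigma_0(\D).
\]
Then
\[
\sum_a\psi_a=\im U_\eta,\qquad \sum_a\psi_a(1-s_a^2)=\im\big((1-z(\eta))U_\eta\big).
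\]
Let $\alpha$ and $\beta$ be the values of these two sums at $x=e_1$. By (\ref{constant}),
\begin{equation}\label{two}
\sum_a\psi_a-\alpha\ \lhd\ \delta\alpha_0,\qquad \sum_a\psi_a(1-s_a^2)-\beta\ \lhd\ \delta\alpha_0 .
\end{equation}
At $x=e_1$ we have $\im R_{a,z(\eta)}=\eta/((a_1^2-1+\delta)^2+\eta^2)$, where $a_1$ is the first coordinate of $a$.

To bound $\alpha$ from below, keep only the vectors $a$ with $a_1>0$, $|a_1^2-1+\delta|\leq\eta$ and $|a_j|\leq\delta/(2n)$ for $j\geq2$. For these, $\rho(a)\geq(\delta/2)^3$ and $\im R_{a,z(\eta)}\geq1/(2\eta)$. The coordinate $a_1$ ranges over an interval of length at least $\eta$, and an interval of length $\ell\geq2\tau$ contains at least $\ell/(2\tau)$ points of $\tau\Z$. Hence
\[
\alpha\geq\frac\eta2\Big(\frac{\delta}{2n}\Big)^{n-1}\Big(\frac\delta2\Big)^3\frac1{2\eta}\geq\alpha_0 .
\]
In $\beta$, the terms with $1-a_1^2\leq2\delta$ contribute at most $2\delta\alpha$. The others have $\im R_{a,z(\eta)}\leq\eta/\delta^2$, and contribute at most $5^n\eta/\delta^2=\delta\alpha_0$. So $\beta\leq3\delta\alpha$.

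{\it Step 4: normalization.} Put $\varphi_a:=\psi_a/((1+\delta)\alpha)$ and $\varphi_*:=1-\sum_a\varphi_a$. By (\ref{two}) and the bounds on $\alpha$ and $\beta$, the three functions
\[
\varphi_*,\qquad 2\delta-\varphi_*,\qquad 4\delta-\sum_a\varphi_a(1-s_a^2)
\]
belong to $\Sigma_0(\D)$. To $\varphi_a$ attach a unit vector $\hat a$ with $a=\|a\|\hat a$, and to $\varphi_*$ attach $e_1$. Then
\begin{eqnarray*}
6\delta\omega-\sum_a\varphi_a\theta_{\hat a}-\varphi_*\theta_{e_1}
&=&\omega\Big(4\delta-\sum_a\varphi_a(1-s_a^2)\Big)+\omega(2\delta-\varphi_*)\\
&&+\sum_a\varphi_a(1-\|a\|^2)(\hat a\cdot x)^2+\varphi_*x_1^2 ,
\end{eqnarray*}
and every term on the right belongs to $\Sigma_1(\D)$.
\end{proof}

\subsection{Denominators of degree eight}

\begin{theorem}\label{main}
Let $f$ be a positive definite form of degree $2k\geq2$ in $n$ variables. Then $f$ is a finite sum
\[
f=\sum_i\left(\frac{P_i}{Q_iQ_i'}\right)^2,
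\]
where the $P_i$ are forms of degree $k+8$ and the $Q_i,Q_i'$ are positive definite quartic forms.

More precisely, let $f_{\min}$ be the minimum of $f$ on the unit sphere, and let $\kappa\geq\|f\|_1/f_{\min}$. Then $f\in\Sigma_k(\D)$ for $\D=\D(n,1/(48k\kappa^2))$. This set depends only on $n,k,\kappa$ and has at most $(nk\kappa)^{O(n^2)}$ elements.
\end{theorem}

\begin{proof}
Scale $f$ so that $f_{\min}=1$, and note that $\kappa\geq1$. Write $f=v^TGv$ with $v=x^{\otimes k}$ and $G$ symmetric. Each monomial has such a matrix of operator norm at most $1$, so we may assume that $\|G\|\leq\kappa$.

Fix a unit vector $a$. Split an arbitrary tensor $v$ as $v_0+v_1$, with $v_0$ parallel and $v_1$ orthogonal to $a^{\otimes k}$. Since $f(a)\geq1$,
\[
v^TGv\geq\|v_0\|^2-2\kappa\|v_0\|\|v_1\|-\kappa\|v_1\|^2\geq\tfrac12\|v\|^2-4\kappa^2\|v_1\|^2 .
\]
A nonnegative quadratic form in $v$ is a sum of squares of linear forms. Taking $v=x^{\otimes k}$, we find that $f-\frac12\omega^k+4\kappa^2(\omega^k-(a\cdot x)^{2k})$ is SOS. So is
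\[
k\theta_a\omega^{k-1}-\big(\omega^k-(a\cdot x)^{2k}\big)
=\theta_a\sum_{j=0}^{k-1}\omega^{k-1-j}\big(\omega^j-(a\cdot x)^{2j}\big),
\]
because $\omega=\theta_a+(a\cdot x)^2$. Hence
\[
S_a:=f-\tfrac12\omega^k+4k\kappa^2\theta_a\omega^{k-1}
\]
is SOS for every unit vector $a$. Apply Theorem \ref{partition} with $\delta=1/(48k\kappa^2)$. By (\ref{pou}),
\[
f=\sum_l\varphi_lS_{a_l}+4k\kappa^2\omega^{k-1}\Big(6\delta\omega-\sum_l\varphi_l\theta_{a_l}\Big)\in\Sigma_k(\D).
\]
\end{proof}

\section{SDP relaxations of fixed order}\label{sdp}

In this section we turn to the problem studied in \cite{bhl}:
\begin{equation}\label{problem}
f^*:=\min_{x\in\K}f(x),\qquad f:=\sum_{i=1}^N\frac{p_i}{q_i},\qquad
\K:=\{x\in\R^n: g_1(x)\geq0,\ldots,g_m(x)\geq0\},
\end{equation}
where $p_i,q_i,g_j\in\R[x]$.

\begin{assumption}\label{ball}
The set $\K$ is nonempty, each $q_i$ is positive on $\K$, and $g_m=M-\|x\|^2$ for some $M>0$.
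\end{assumption}

We fix an integer $k$ such that all the $p_i,q_i,g_j$ have degree at most $2k-2$. In particular $k\geq2$. Section \ref{forms} is used in the $n+1$ variables $(x_0,x)$, and forms are identified with polynomials by setting $x_0=1$. Thus $\omega=1+\|x\|^2$. The value of a polynomial at a unit vector $a\in\R^{n+1}$ means the value of its homogenization of degree $2k$.

\subsection{Local certificates}

The next lemma is a standard Schur complement argument. Low-degree local certificates are also the starting point of \cite{adhs}.

\begin{lemma}\label{local}
Let $F$ be a form of degree $2k$. Let either $u=\omega^{k-1}$, or $u=\theta_b\,\omega^{k-2}$ for a unit vector $b$ at which $F$ and $\nabla F$ vanish. Suppose that $c>0$ and that $F\geq2cu$ near a point $a$ on the unit sphere. Then $F+(C\theta_a-c\omega)u$ is SOS for all large $C$.
\end{lemma}

\begin{proof}
Let $W$ be the space of all forms of degree $k$ in the first case, and of those vanishing at $b$ in the second. The form $F_1:=F-c\omega u$ is a linear combination of products of two elements of $W$, so it has a Gram matrix in any basis of $W$. Near $a$ on the sphere, $F_1\geq cu$.

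The form $\theta_au$ is the sum of the squares of a family that spans a subspace $W'\subset W$. In the first case $W'$ is spanned by the multiples of linear forms $\ell$ with $\ell(a)=0$. In the second it is spanned by the multiples of products $\ell\ell'$ with $\ell(a)=\ell'(b)=0$. In suitable linear coordinates, $W'$ is therefore spanned by all the monomials of $W$ except:
\begin{itemize}
\item $x_0^k$, in the first case, with $a=e_0$;
\item $x_1^k$, in the second case when $a\neq\pm b$, with $b=e_0$ and $a=e_1$;
\item $x_0^{k-1}x_1,\ldots,x_0^{k-1}x_n$, in the second case when $a=\pm b$, with $a=e_0$.
\end{itemize}
The block of the Gram matrix of $F_1$ on these exceptional monomials is $F_1(a)$ in the first two situations, and half the Hessian of $F_1(1,\cdot)$ at $0$ in the third. It is positive definite. The form $\theta_au$ has a Gram matrix that is positive definite on the remaining monomials and zero elsewhere. So $F_1+C\theta_au$ has a positive definite Gram matrix for large $C$.
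\end{proof}

\subsection{A hierarchy with a growing number of denominators}

Let $\Q_r$ be the set of polynomials $\sigma_0+\sum_j\sigma_jg_j$ in which the $\sigma_j$ are SOS and each term has degree at most $2r$. Guo, Wang and Zheng \cite{gwz} showed that the duals of the dense relaxations of \cite{bhl} search for polynomials $h_i$ with constant sum and $p_i-q_ih_i\in\Q_r$, where $r\to\infty$. We replace these polynomials by sums of fractions.

For $\nu\geq2$ let $\D_\nu:=\bigcup_{j=2}^\nu\D(n+1,1/j)$, and define
\begin{eqnarray*}
\mathcal{H}^\nu&:=&\Big\{\sum_{Q,Q'\in\D_\nu}\frac{P_{Q,Q'}}{(QQ')^2}\::\:\deg P_{Q,Q'}\leq18\Big\},\\
\mathcal{C}^\nu&:=&\Big\{\sum_{Q,Q'\in\D_\nu}\frac{P_{Q,Q'}}{(QQ')^2}\::\:P_{Q,Q'}\in\Q_{k+8}\Big\}.
\end{eqnarray*}
The relaxations are
\begin{equation}\label{hierarchy}
\begin{array}{rl}
f^*_\nu:=\displaystyle\sup_{\gamma,\,h_i\in\mathcal{H}^\nu}&\gamma\\
\mbox{s.t.}&h_1+\cdots+h_N=\gamma,\\
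&p_i-q_ih_i\in\mathcal{C}^\nu,\quad i=1,\ldots,N.
\end{array}
\end{equation}
The identities in (\ref{hierarchy}) are linear equations in a finite-dimensional space of rational functions. So (\ref{hierarchy}) is an SDP with $N(m+1)|\D_\nu|^2$ blocks. Each block has size at most $\binom{n+k+8}{n}$, whatever $\nu$ and $N$ are.

\begin{theorem}\label{convergence}
Let Assumption \ref{ball} hold. Then:
\begin{enumerate}
\item[(a)] $f^*_\nu\uparrow f^*$ as $\nu\to\infty$.
\item[(b)] Suppose that (\ref{problem}) has a unique minimizer $x^*$, and that there are multipliers $\lambda_j\geq0$ with $\lambda_jg_j(x^*)=0$ for which $f-\sum_j\lambda_jg_j$ has zero gradient at $x^*$ and has positive definite Hessian on
\[
\{v\::\:\nabla g_j(x^*)\cdot v=0\mbox{ whenever }\lambda_j>0\}.
\]
Then for all large $\nu$, $f^*_\nu=f^*$ and the supremum is attained.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\gamma$ is feasible then $p_i/q_i\geq h_i$ on $\K$, so $\gamma\leq f^*$. The values $f^*_\nu$ are nondecreasing because the sets $\D_\nu$ are nested.

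{\it Gluing.} Fix $\gamma\in\R$ and an SOS form $u$ of degree $2k-2$. Suppose that for every unit vector $a$ there are $c,C>0$ and polynomials $h_{i,a}$ of degree at most $2$ such that
\begin{equation}\label{loc}
\sum_ih_{i,a}=\gamma,\qquad p_i-q_ih_{i,a}+(C\theta_a-c\omega)u\in\Q_k,\quad i=1,\ldots,N.
\end{equation}
We claim that $\gamma$ is feasible in (\ref{hierarchy}) for large $\nu$.

For $a'$ near $a$, the quadratic form $C(\theta_{a'}-\theta_a)+c\omega/2$ is SOS. So the same polynomials satisfy (\ref{loc}) at $a'$, with $c/2$ in place of $c$. Condition (\ref{loc}) is also preserved when $C$ increases or $c$ decreases. By compactness of the sphere, we may thus take $c$ and $C$ independent of $a$.

Apply Theorem \ref{partition} with $\delta=1/\nu\leq c/(6C)$, and put $h_i:=\sum_l\varphi_lh_{i,a_l}\in\mathcal{H}^\nu$. Then $\sum_ih_i=\gamma$, and
\[
p_i-q_ih_i=\sum_l\varphi_l\big[p_i-q_ih_{i,a_l}+(C\theta_{a_l}-c\omega)u\big]
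+\Big(c\omega-C\sum_l\varphi_l\theta_{a_l}\Big)u
\]
belongs to $\mathcal{C}^\nu$. This proves the claim.

Say that $a$ {\it represents} $\xi\in\R^n$ if it is proportional to $(1,\xi)$. If $a$ represents no point of $\K$, there is $G\in\Q_{k-1}$ such that $\omega G$ is negative at $a$. Indeed, take a violated constraint if $a_0\neq0$, and $g_m\omega^{k-2}$ if $a_0=0$.

{\it Proof of (a).} Let $\gamma<f^*$ and $u=\omega^{k-1}$. If $a$ represents $\xi\in\K$, choose constants $h_{i,a}<p_i(\xi)/q_i(\xi)$ with sum $\gamma$. Each $p_i-q_ih_{i,a}$ is then positive at $a$, and Lemma \ref{local} gives (\ref{loc}).

Otherwise take $h_{i,a}=\gamma/N$. For large $\lambda$, each $p_i-q_ih_{i,a}-\lambda\omega G$ is positive at $a$. Apply Lemma \ref{local} to it and add back $\lambda\omega G\in\Q_k$. This gives (\ref{loc}) again, so $\gamma$ is feasible for large $\nu$.

{\it Proof of (b).} Let $\gamma=f^*$, let $b$ represent $x^*$, and put $u=\theta_b\omega^{k-2}$ and $\pi=\|x-x^*\|^2$. For affine functions $\ell_j$ with $\ell_j(x^*)=1$, to be chosen below, define
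\[
\tilde p_1:=p_1-q_1(x^*)\sum_j\lambda_j\ell_j^2g_j,\qquad \tilde p_i:=p_i\ \ (i\geq2),
\]
and let $\tilde f_i:=\tilde p_i/q_i$ and $\tilde f:=\sum_i\tilde f_i$. Then $p_i-\tilde p_i\in\Q_k$, and
\[
\tilde f=f-\sum_j\lambda_jw_jg_j,\qquad w_j:=q_1(x^*)\ell_j^2/q_1 .
\]
Since $w_j(x^*)=1$, we have $\tilde f(x^*)=f^*$ and $\nabla\tilde f(x^*)=0$.

Let $h_{i,a}$ be the first-order Taylor polynomial of $\tilde f_i$ at $x^*$, plus a quadratic form $H_i$ in $x-x^*$, where $\sum_iH_i=0$. Then $\sum_ih_{i,a}=f^*$, and $F_i:=\tilde p_i-q_ih_{i,a}$ vanishes at $x^*$ together with its gradient. We choose the $\ell_j$ and $H_i$ according to $a$.
\begin{itemize}
\item Suppose that $a=\pm b$. Choose $\ell_j$ so that $\nabla w_j(x^*)=-\mu\nabla g_j(x^*)$. At $x^*$,
\[
\nabla^2\tilde f=\nabla^2\Big(f-\sum_j\lambda_jg_j\Big)+2\mu\sum_j\lambda_j\nabla g_j\nabla g_j^T,
\]
which is positive definite for large $\mu$. Choose the $H_i$ so that each $\tilde f_i-h_{i,a}$ has Hessian $\nabla^2\tilde f(x^*)/N$ at $x^*$. Then each $F_i$ has positive definite Hessian at $x^*$.
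\item Suppose that $a$ represents $\xi\in\K\setminus\{x^*\}$. Choose $\ell_j$ vanishing at $\xi$, so that $\tilde f(\xi)=f(\xi)>f^*$. Choose the $H_i$ as multiples of $\pi$ so that $(\tilde f_i-h_{i,a})(\xi)=(f(\xi)-f^*)/N$. Then each $F_i$ is positive at $a$.
\item Suppose that $a$ represents no point of $\K$. Take $\ell_j=1$ and $H_i=0$, and replace $F_i$ by $F_i-\lambda\pi G$. This still vanishes at $x^*$ together with its gradient, and it is positive at $a$ for large $\lambda$.
\end{itemize}
In each case Lemma \ref{local} applies to $F_i$, and $p_i-q_ih_{i,a}-F_i\in\Q_k$. So (\ref{loc}) holds with $\gamma=f^*$.
\end{proof}

The conditions on the multipliers in (b) follow from constraint qualification, strict complementarity and second-order sufficiency. These are the conditions under which Nie \cite{nie} proves finite convergence of the polynomial hierarchy, at an order that depends on the data.

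Taking $N=1$ and $q_1=1$ in (a) gives a form of Putinar's theorem with bounded degree. If $p>0$ on $\K$ and $\deg p\leq2k-2$, then
\[
p=\sum_ig_{j(i)}\left(\frac{P_i}{Q_iQ_i'}\right)^2,\qquad \deg\big(g_{j(i)}P_i^2\big)\leq2k+16,
\]
where $g_0=1$ and the $Q_i,Q_i'$ are quartics positive on $\R^n$. The degrees depend neither on the minimum of $p$ nor on any regularity of the constraints.

\section{Examples}\label{examples}

In this section we first compare Theorem \ref{main} with a known lower bound, and then test its hypothesis and the shape of its denominators.

\subsection{Quartics from the hypercube}

Let $r=\lfloor n/2\rfloor$ and
\[
p=\Big(\sum_ix_i-r\Big)\Big(\sum_ix_i-r-1\Big)+\varepsilon+\lambda\sum_i(x_i^2-x_i)^2 .
\]
It is shown in \cite[Theorem 4.1]{bgp} that, for small $\varepsilon>0$ and large $\lambda$, $p$ is strictly positive and $hp$ is not SOS for any nonzero SOS polynomial $h$ of degree at most $2r-4$. The homogenization of $p$ is positive definite. By Theorem \ref{main}, $p$ is a sum of squares with denominators of degree at most eight, for every $n$. So this lower bound does not carry over from a common denominator to individual denominators.

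\subsection{Forms with zeros}

Let
\[
\mathsf{M}(z):=z_1^4z_2^2+z_1^2z_2^4+z_3^6-3z_1^2z_2^2z_3^2
\]
be the Motzkin form, which is nonnegative. We recall the classical fact that no nonzero polynomial $h$ satisfies $h^2\leq C\,\mathsf{M}$ for a constant $C$. Indeed, by comparing Newton polytopes, $h$ would be a combination of $z_1^2z_2$, $z_1z_2^2$, $z_3^3$ and $z_1z_2z_3$. These monomials are linearly independent on the four zeros $(\pm1,\pm1,1)$ of $\mathsf{M}$.

For an integer $e\geq1$, define a nonnegative form in six variables by
\[
\mathsf{M}_e(x,y):=\mathsf{M}(x_1^ey_1,\,x_2^ey_2,\,x_3^ey_3).
\]
The following scaling argument is in the spirit of \cite{rez05}.

\begin{lemma}\label{zeros}
Let $F$ be a nonzero polynomial with $0\leq F\leq C\,\mathsf{M}_e$. Then $F$ is not a sum of squares of rational functions with denominators of degree at most $e$.
\end{lemma}

\begin{proof}
The form $\mathsf{M}_e$ is invariant under $(x_j,y_j)\mapsto(t_jx_j,t_j^{-e}y_j)$. Along an orbit, $F$ is a bounded Laurent polynomial in $t$, hence constant. So $F=\tilde F(z)$ for a polynomial $\tilde F$ in the variables $z_j=x_j^ey_j$, and $0\leq\tilde F\leq C\,\mathsf{M}$.

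Suppose that $F=\sum_i(p_i/q_i)^2$ with $p_i\neq0$ and $\deg q_i\leq e$. Substitute $y_j=z_jx_j^{-e}$, and regard $p_i,q_i$ as Laurent polynomials in $x$ with coefficients in $\R[z]$. The monomial $x^\alpha y^\beta$ becomes $x^{\alpha-e\beta}z^\beta$. If two distinct monomials have the same $\alpha-e\beta$, one of them is divisible by some $x_j^ey_j$, which has degree $e+1$. So each nonzero coefficient of $q_i$ is a single term in $z$.

Now take leading terms in $x$ for the lexicographic order. Leading terms of squares cannot cancel, so $\tilde F$ is a nonempty sum of squares of nonzero Laurent polynomials $h(z)$. Each satisfies $h^2\leq C\,\mathsf{M}$, so it is locally bounded and hence a polynomial. This contradicts the fact recalled above.
\end{proof}

Taking $F=\mathsf{M}_e$ shows that no absolute bound holds for all nonnegative forms.

The lemma also shows that the number of terms in Theorem \ref{main} cannot be bounded in terms of $n$ and $k$ alone. Otherwise, apply such a bound to $\mathsf{M}_8+\varepsilon\omega^{27}$ and normalize each denominator to have norm one. The numerators stay bounded as $\varepsilon\to0$. A subsequence then converges to a representation of $\mathsf{M}_8$ with denominators of degree eight, which is impossible.

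\subsection{Simpler denominators}

The denominators of Theorem \ref{main} are products of two quartics. We now show that powers of single irreducible forms and products of quadratic forms do not suffice, even together, whatever bound is put on their degree.

\begin{theorem}\label{sharp}
For every $e\geq1$ there is a positive definite form with the following property. In any representation (\ref{h17}) of it by reduced quotients of forms with all $\deg q_i\leq e$, some $q_i$ has two non-proportional irreducible factors, one of them of degree at least four.
\end{theorem}

\begin{proof}
Let $s$ be a large integer. Use the $n=6+6s$ variables $x,y\in\R^3$ and $u_j,v_j\in\R^s$, $j=1,2,3$. Put
\[
c_j:=\frac{u_j\cdot v_j}{\sqrt s},\qquad f:=\mathsf{M}_e(x,y)\,\mathsf{M}(c_1,c_2,c_3).
\]
The degree $d=6e+18$ of $f$ does not depend on $s$. We show that $f_\varepsilon:=f+\varepsilon\omega^{d/2}$ has the stated property for some $\varepsilon>0$. Suppose that it fails for every $\varepsilon>0$.

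{\it Step 1: reduction to quadratic factors.} In a representation of $f_\varepsilon$ we have $p_i^2\leq f_\varepsilon q_i^2$. So $p_i/q_i$ is homogeneous of degree $d/2$ and bounded on the sphere. No irreducible factor of $q_i$ changes sign, since by \cite[Theorem 4.5.1]{bcr} such a factor would divide $p_i$. In particular all these factors have even degree. By our supposition, there is then a representation in which each denominator is, up to a constant, either a product of nonnegative quadratic forms or a power of one irreducible form of degree at least four.

Let $\mathcal{B}$ be the cone of forms of degree $d$ that are sums of squares with denominators of the first kind, of degree at most $e$. Let $\mathcal{A}$ be the set of forms $F$ of degree $d$ such that $q^2F$ is SOS for some nonzero form $q$ of degree at most $e$. Normalizing $q$ shows that $\mathcal{A}$ is closed.

Group the terms of the second kind by their irreducible factor. The sum of a group has no pole along that factor, because the other terms have none. It is therefore a form, and it belongs to $\mathcal{A}$. By Carath\'eodory's theorem, $f_\varepsilon$ is the sum of an element of $\mathcal{B}$ and a bounded number of elements of $\mathcal{A}$. All these forms lie between $0$ and $f_\varepsilon$. Letting $\varepsilon\to0$ along a subsequence, we get
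\[
f=F_0+F_1+\cdots+F_r,\qquad F_0\in\overline{\mathcal{B}},\quad F_1,\ldots,F_r\in\mathcal{A}.
\]
If $F_i\neq0$ for some $i\geq1$, fix $(u,v)$ so that neither $F_i$ nor its denominator $q$ vanishes identically in $(x,y)$. Since $0\leq F_i\leq f$, this contradicts Lemma \ref{zeros}. Hence $f\in\overline{\mathcal{B}}$. It remains to separate $f$ from $\mathcal{B}$.

{\it Step 2: a linear functional.} Let $D:=d/2+e$, and let $\zeta$ be a standard Gaussian vector in $\R^3$. The cone of SOS polynomials of degree at most $2D$ is closed and does not contain $\mathsf{M}$. Take a separating functional, add a small positive multiple of Gaussian integration, and rescale. Every functional on this finite-dimensional space is integration against a smooth compactly supported function. So there is such a function $w$, depending only on $e$, with
\begin{equation}\label{weight}
\E[\mathsf{M}(\zeta)w(\zeta)]<0,\qquad \E[P(\zeta)^2w(\zeta)]\geq\E[P(\zeta)^2]\quad\mbox{if }\deg P\leq D .
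\end{equation}
Let $X$ be a standard Gaussian vector in $\R^n$, and put
\[
L(F):=\E[F(X)\,w(c(X))].
\]
By independence, $L(f)=\E[\mathsf{M}_e]\,\E[\mathsf{M}(c)w(c)]$. By the central limit theorem this is negative for large $s$. We shall prove that $L\geq0$ on $\mathcal{B}$ for large $s$, which is the desired contradiction.

{\it Step 3: Gaussians close to the standard one.} Fix $\Delta>0$. We claim that, for $s$ large in terms of $e$ and $\Delta$,
\begin{equation}\label{near}
\E[P(X)^2w(c(SX))]\geq\tfrac12\,\E[P(X)^2]
\end{equation}
for every polynomial $P$ of degree at most $D$ and every symmetric matrix $S$ with $0\preceq S\preceq I$ and $\tr(I-S^2)\leq\Delta$.

In terms of the components of $X$, let $\zeta_j:=u_j\cdot v_j/\|u_j\|$. Condition on $x,y,u$ and on the part of each $v_j$ orthogonal to $u_j$. Then $\zeta$ is standard Gaussian and $P$ is a polynomial of degree at most $D$ in $\zeta$. So (\ref{weight}) gives $\E[P^2w(\zeta)]\geq\E[P^2]$.

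Gaussian hypercontractivity \cite[Chapter 5]{janson} states that $\E[P^4]^{1/2}\leq3^D\E[P^2]$. As $w$ is Lipschitz, (\ref{near}) will follow by the Cauchy--Schwarz inequality once $c(SX)-\zeta\to0$ in $L^2$, uniformly in $S$. First,
\[
\E(c_j(X)-\zeta_j)^2=\E\big(\|u_j\|/\sqrt s-1\big)^2\leq2/s .
\]
Second, $c_j(X)=X^TT_jX$ with $T_j$ symmetric of operator norm $1/(2\sqrt s)$. The trace norm of $ST_jS-T_j$ is at most $2\|T_j\|\tr(I-S)\leq\Delta/\sqrt s$. So the $L^2$ norm of $c_j(SX)-c_j(X)$ is at most $\Delta\sqrt{3/s}$. This proves the claim.

{\it Step 4: a mixture of Gaussians.} Let $h^2$ be a nonzero term of an element of $\mathcal{B}$, normalized so that $\E[h(X)^2]=1$. Write $h=p/(b_1\cdots b_l)$, where $b_i(X)=X^TA_iX$ with $A_i\succeq0$. Then $2l\leq e$ and $\deg p=d/2+2l\leq D$. If $l=0$, then $L(h^2)\geq0$ by (\ref{near}) with $S=I$. Otherwise, for $t\in(0,\infty)^l$ put
\[
S_t:=\Big(I+2\sum_it_iA_i\Big)^{-1/2},\qquad P_t(X):=p(S_tX),\qquad dm(t):=\det S_t\prod_it_i\,dt_i .
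\]
From $b^{-2}=\int_0^\infty t\exp(-tb)\,dt$ we get, for every $\Phi$ that is nonnegative or bounded,
\begin{equation}\label{mixture}
\E[\Phi(X)h(X)^2]=\int\E[\Phi(S_tX)P_t(X)^2]\,dm(t).
\end{equation}
In particular $d\mu(t):=\E[P_t^2]\,dm(t)$ is a probability measure.

If $\Psi$ is homogeneous of degree $j\geq0$ and bounded on the sphere, then $\E[\|X\|^2\Psi]=(n+j)\E[\Psi]$. Apply this to $P_t^2$ and to $h^2$, and use (\ref{mixture}) with $\Phi=\|X\|^2$. Subtracting, we find
\[
\int\E\big[X^T(I-S_t^2)X\;P_t^2\big]\,dm(t)=(n+d+4l)-(n+d)\leq2e .
\]
There is $\beta_D>0$, depending only on $D$, such that $\E[(a\cdot X)^2P^2]\geq\beta_D\E[P^2]$ for every unit vector $a$ and every $P$ of degree at most $D$. To see this, condition on the part of $X$ orthogonal to $a$, and use the equivalence of norms on univariate polynomials of degree at most $D$. Diagonalizing $S_t$, we deduce that
\[
\int\tr(I-S_t^2)\,d\mu(t)\leq2e/\beta_D .
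\]
Let $\epsilon_0:=1/(2+2\sup|w|)$ and $\Delta:=2e/(\beta_D\epsilon_0)$. Neither depends on $s$ or on $h$. By Markov's inequality, the set where $\tr(I-S_t^2)>\Delta$ has $\mu$-measure at most $\epsilon_0$. For large $s$, (\ref{near}) and (\ref{mixture}) now give
\[
L(h^2)\geq\tfrac12(1-\epsilon_0)-\epsilon_0\sup|w|\geq0 .
\]
Thus $L\geq0$ on $\overline{\mathcal{B}}$, whereas $f\in\overline{\mathcal{B}}$ and $L(f)<0$.
\end{proof}

Any representation of a form as a sum of squares of rational functions gives one by quotients of forms, on taking leading homogeneous parts. This does not raise the degrees of the denominators. By Step 1, every irreducible factor of a reduced denominator has even degree. So Theorem \ref{sharp} with $e=5$ shows that denominators of degree at most five do not suffice. The least degree that works for all positive definite forms is therefore six or eight.

\section{Conclusion}

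For positive definite forms, the growth of degrees in Hilbert's 17th problem comes entirely from requiring a common denominator. Without that requirement, products of two quartics always suffice. The same denominators give Putinar-type certificates of bounded degree. They also allow a sum of rational functions to be minimized at a fixed relaxation order, by increasing only the number of fractions in the certificate.

These are results about the existence and the degree of certificates, and we make no claim of practical efficiency. For fixed $n$ our list of denominators has size polynomial in the condition number $\kappa$, but the exponent is $O(n^2)$. We do not know whether this exponent can be lowered to $O(n)$, or whether denominators adapted to the problem would give useful relaxations. We also leave open whether degree six suffices in Theorem \ref{main}. Finally, Lemma \ref{zeros} shows that for forms with zeros the degree of the denominators must grow at least linearly with the degree of the form. It would be interesting to know whether a bound polynomial in the degree and in the number of variables holds in that case.

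\end{document}
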